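# The Minimax Nash Error of Online Influence Maximization Games with an Unknown Opinion Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely budget-constrained influencers who act online can approximate a Nash equilibrium of the dynamic influence maximization game of Bastopcu, Etesami and Başar. Those authors state an error of $\mathcal O(K^{-1/2})$ over $K$ campaign opportunities, for any number of influencers, using an algorithm whose updates do not use the opinion distribution. We determine the best possible expected error for fixed numbers of influencers and individuals, in the worst case over networks, finitely supported distributions, budgets, and investment caps of at most one. If the distribution is known, the error is $\Theta(K^{-1/2})$. If it is unknown, the error is still $\Theta(K^{-1/2})$ for two influencers, but it is $\Theta(K^{-2/5})$ for three or more. The lower bound holds even for a central coordinator with unlimited computing power. It uses two individuals, four opinion profiles, and one small influencer whose cap and budget rate are of order $K^{-1/5}$. The matching algorithm deliberately overspends while it learns and repays the excess afterwards.

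## I. Introduction

An advertiser or a political campaign commits money today without knowing the audiences of tomorrow, and often without knowing their distribution. For a single advertiser, not knowing the distribution has no effect on the worst-case regret rate, which is $\sqrt K$ over $K$ opportunities either way. One may expect the same for competing advertisers, at least when their game is concave and has a unique equilibrium.

In this work, we show that this expectation is correct for two influencers and false for three. We use the game of Bastopcu, Etesami and Başar [1], in which $m$ influencers repeatedly invest in $n$ individuals whose opinions then evolve over a social network. With three influencers, a change of order $K^{-2/5}$ in one probability can change an influencer's marginal value of money by a constant factor. Detecting the change takes about $K^{4/5}$ rounds, and each round played for the wrong value costs about $K^{-1/5}$. This forces a total regret of order $K^{3/5}$, which we show is also attainable.

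### A. Related Works

Reference [1] builds on the open-loop game of [2]. It establishes a unique offline equilibrium and applies dual mirror descent [3] to obtain an $\mathcal O(\sqrt K)$ regret bound for one influencer, uniformly over distributions. By applying that bound to each player, it states that the same algorithm gives an $\mathcal O(K^{-1/2})$-Nash equilibrium for $m=2$ and for $m>2$ (Theorems 3 and 4 there). It gives no lower bound. For one decision maker, an example due to Kleinberg [4, Lemma 1] shows that $\sqrt K$ is unavoidable in the worst case, even with a known distribution. Logarithmic regret is possible under regularity conditions [5].

Simultaneous learning under budgets has mostly been studied in auctions. Balseiro and Gur [6] prove convergence of pacing under a strong monotonicity assumption, and Gaitonde et al. [7] ask whether all bidders can have vanishing regret at once. The closest negative result that we know of is by Yang, Kumar and Kroer [8]. They show that fluctuating multipliers cause regret, and deduce that joint no-regret in second-price auctions with many bidders is PPAD-hard, even centrally. Our lower bound also exploits the cost of changing a multiplier over time. However, it is statistical and unconditional, needs only three players, and is tight.

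We use several existing ideas. Lemma 2 is a quantitative form of Rosen's diagonal concavity [9], and the first step of Lemma 6 uses the summation argument for socially concave games [10]. Learning prices from an initial sample and recomputing them at doubling times come from [11] and [12]. The Lagrangian regret bound, the logarithmic barrier behind Lemma 3, and Le Cam's two-point method are standard.

### B. Contributions and Organization

Throughout, the caps are at most one and the numbers of influencers and individuals are fixed. Our upper bounds are uniform over all other parameters, and the instances in our lower bounds depend on $K$.

- In Section III, we develop the basic tools and show that the worst-case error with a known distribution is $\Theta(K^{-1/2})$. This baseline follows from standard arguments.
- In Section IV, we show that two influencers can attain $\mathcal O(K^{-1/2})$ without knowing the distribution.
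- In Section V, we prove our main result. For $m\ge3$, there are budgets and caps, with one cap of order $K^{-1/5}$, for which every online strategy has error $\Omega(K^{-2/5})$ under one of two distributions. Hence the single-influencer bound of [1] does not carry over to three influencers, whatever algorithm is used.
- In Section VI, we give an algorithm with error $\mathcal O(K^{-2/5})$ for every $m$ and an unknown distribution.

## II. System Model and Problem Formulation

There are $m\ge2$ influencers, $n$ individuals, and $K$ campaign opportunities, which we call rounds. At the start of round $k$, the influencers observe a duration $T_k$ and the opinion $x_i(k)$ of each individual $i$, which is a probability vector over the influencers. DeGroot dynamics with network Laplacian $L$ give the individuals the weights $(\rho_{1k},\dots,\rho_{nk})=\mathbf 1^\top e^{-LT_k}$. These are positive and sum to $n$. The pairs $\omega_k=(x(k),\rho_k)$ are i.i.d. with a finitely supported distribution $\mathbb P$.

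Influencer $j$ chooses investments $\mathbf b_j=(b_{ij}(k))_{i,k}$ subject to
$$0\le b_{ij}(k)\le\bar b_j,\qquad \|\mathbf b_j\|:=\sum_{k,i}b_{ij}(k)\le B_j=\alpha_jK,$$
where $\bar b_j\in(0,1]$ and $B_j\ge0$. We may assume $\alpha_j\le n$, since no more can be spent. Its utility is
$$U_j(\mathbf b)=\sum_{k=1}^K\sum_{i=1}^n\rho_{ik}\frac{x_{ij}(k)+b_{ij}(k)}{1+\sum_l b_{il}(k)}.$$
The regret of influencer $j$ and the *Nash error* are
$$R_j(\mathbf b)=\max_{\mathbf a_j\text{ feasible}}U_j(\mathbf a_j,\mathbf b_{-j})-U_j(\mathbf b),\qquad \epsilon(\mathbf b)=\frac1K\max_jR_j(\mathbf b).$$
Thus $\epsilon(\mathbf b)$ is the least $\epsilon$ for which $\mathbf b$ is an $\epsilon$-Nash equilibrium in the sense of [1, Definition 1].

An *online strategy* $Q$ chooses the round-$k$ investments of all influencers from $\omega_1,\dots,\omega_k$, possibly at random, and is feasible on every realization. It may use the game data $\mathcal G$, which consist of $K$, the network, the caps and the budgets. Letting $\mathcal G$ range over games with $K$ rounds, $m$ influencers and at most $n$ individuals, we define
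$$\epsilon_{\rm known}(K)=\sup_{\mathcal G,\mathbb P}\inf_Q\mathbb E\,\epsilon,\qquad \epsilon_{\rm unknown}(K)=\sup_{\mathcal G}\inf_Q\sup_{\mathbb P}\mathbb E\,\epsilon .$$
The letter $C$ denotes constants that depend only on $m$ and $n$.

**Remark 1.** Our lower bounds allow central coordination, but our algorithms do not need it. Each influencer can compute its investments from $\mathcal G$ and the publicly observed $\omega_k$. Since nobody reacts to a rival's actions, $\epsilon$ also bounds the average gain from any adaptive deviation.

## III. Investment Strategies for a Known Distribution

### A. Equilibrium at Given Prices

Consider one individual with weight $w\in(0,n]$ and opinion $x$, who receives investments $b=(b_1,\dots,b_m)$. We write
$$y_j=x_j+b_j,\qquad G=\sum_jy_j\in[1,m+1],\qquad p_j=y_j/G,\qquad z_j=G-y_j .$$
The utility $u_j=wp_j$ is concave in $b_j$ and convex in $b_{-j}$, and $\sum_ju_j=w$. The marginal utility is
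$$g_j=\frac{\partial u_j}{\partial b_j}=\frac{wz_j}{G^2}=\frac{w(1-p_j)}{G}.$$
All partial derivatives of $u_j$ are at most $w$ in absolute value. Hence, for any two arrays within the caps,
$$|R_j(\mathbf b)-R_j(\mathbf b')|\le2n\|\mathbf b-\mathbf b'\|_1.\tag{1}$$
We define the loss of influencer $j$ at a price $\lambda_j$ of money by
$$\ell_j(\lambda_j;b)=\max_{0\le a\le\bar b_j}\big[u_j(a,b_{-j})-\lambda_ja\big]-\big[u_j(b)-\lambda_jb_j\big].$$

Our algorithms produce a *plan* $\mathbf b$ that respects the caps. Each influencer follows the plan until its own budget is exhausted, and we call the resulting investments $\hat{\mathbf b}$.

**Lemma 1.** *For every realization and every $\lambda\in[0,n]^m$,*
$$K\epsilon(\hat{\mathbf b})\le\sum_j\Big[\sum_{k,i}\ell_j(\lambda_j;b_i(k))+\lambda_j(B_j-\|\mathbf b_j\|)^++2n(\|\mathbf b_j\|-B_j)^+\Big].\tag{2}$$

**Proof:** A feasible deviation $\mathbf a_j$ from the plan gains at most $\sum_{k,i}\ell_j+\lambda_j(\|\mathbf a_j\|-\|\mathbf b_j\|)$, and $\|\mathbf a_j\|\le B_j$. Now apply (1) with $\|\mathbf b-\hat{\mathbf b}\|_1=\sum_j(\|\mathbf b_j\|-B_j)^+$. ∎

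For prices $\theta\in(0,n]^m$, let $b(\theta)$ be an equilibrium of the one-individual game with payoffs $u_j-\theta_jb_j$. It exists by concavity [9] and is characterized by
$$(g_j-\theta_j)(a-b_j)\le0\quad\text{for all $j$ and all }a\in[0,\bar b_j].\tag{3}$$
When we compare two price vectors $\theta$ and $\lambda$, unprimed quantities refer to $b=b(\theta)$ and primed ones to $b'=b(\lambda)$. We set
$$\Delta_j=b_j-b_j',\qquad D=\sum_j(\lambda_j-\theta_j)\Delta_j .$$

**Lemma 2.** *We have*
$$D=w\|p-p'\|_2^2+w(1-p\cdot p')\frac{(G-G')^2}{GG'}+\sum_j(g_j-\theta_j)\Delta_j+\sum_j(\lambda_j-g_j')\Delta_j,\tag{4}$$
*and every summand on the right is nonnegative. Moreover, $b(\theta)$ is unique and continuous in $\theta$.*

**Proof:** Substituting $\Delta_j=p_jG-p'_jG'$ gives
$$\sum_j(g_j'-g_j)\Delta_j=w\Big[\Big(\frac G{G'}+\frac{G'}G\Big)(1-p\cdot p')-2+\|p\|_2^2+\|p'\|_2^2\Big].$$
This equals the first two terms of (4), which proves the identity. The signs follow from (3).

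For two equilibria at the same prices, $D=0$. Then $p=p'$, and either $G=G'$ or $p$ is a vertex of the simplex. In the first case $b=b'$. In the second, the influencer with share one has $g_j=0<\theta_j$, so $b=b'=0$. Continuity follows from uniqueness, compactness and the closedness of (3). ∎

Let $s_j(\theta;\omega)$ be the sum of $b_j(\theta)$ over the individuals of a round $\omega$, and let $S(\theta)=\mathbb E\,s(\theta;\omega)$. The next lemma finds prices at which each influencer leaves a reserve that is inversely proportional to its price. It applies equally to empirical distributions.

**Lemma 3.** *For $a\in\mathbb R_+^m$ and $\gamma>0$, there is $\theta\in(0,n]^m$ such that the reserve $r=a-S(\theta)$ satisfies $0\le\theta_jr_j\le\gamma$ for all $j$. Furthermore, $\theta_jr_j=\gamma$ unless both $\theta_j=n$ and $a_j<\gamma/n$.*

**Proof:** Let $F_j(\theta)=S_j(\theta)+\gamma/\theta_j-a_j$. Choose $\underline\theta\in(0,n)$ with $\underline\theta a_j<\gamma$ for all $j$, so that $F_j>0$ when $\theta_j=\underline\theta$. By Brouwer's theorem, the projection of $\theta+F(\theta)$ onto $[\underline\theta,n]^m$ has a fixed point. There, $F_j=0$ if $\theta_j<n$. If $\theta_j=n$, then $F_j\ge0$, and $S_j=0$ because $g_j<n$ whenever $b_j>0$. In that case $r_j=a_j\le\gamma/n$. ∎

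We denote a fixed choice of such prices by $\operatorname{Price}(S,a,\gamma)$.

### B. The Optimal Error for a Known Distribution

**Theorem 1.** *For fixed $m\ge2$ and $n\ge1$, $\epsilon_{\rm known}(K)=\Theta(K^{-1/2})$.*

**Proof:** Take $\theta=\operatorname{Price}(S,\alpha,1/K)$, plan $b(\theta)$ in every round, and use (2) with $\lambda=\theta$. All losses vanish. The planned spending of influencer $j$ has mean $B_j-Kr_j$ and standard deviation at most $n\sqrt K$, and $\theta_jKr_j\le1$. This gives the upper bound.

For the lower bound, we adapt Kleinberg's example [4]. There is one individual, and only influencer 1 has money, with $\bar b_1=1/4$ and $B_1=K/8$. The opinion of influencer 1 equals $0$, $1/2$ or $1$ with probabilities $1/2$, $K^{-1/2}$ and the remainder. We call these rounds high, middle and low. Their marginal utilities lie in $[0.64,1]$, $[0.32,0.5]$ and $\{0\}$, respectively.

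For large $K$, with probability at least $1/2$, the first $\lfloor K/2\rfloor$ rounds contain $N\in[\sqrt K/4,\sqrt K]$ middle rounds and a number of high rounds within $\sqrt K$ of $K/4$. Condition on such a history and on the amount $Y$ invested in those middle rounds. By the central limit theorem, each of the following events has conditional probability bounded away from zero.

- At least $K/2$ of all rounds are high. Then $Y$ can be moved to high rounds, so $R_1\ge0.14Y$.
- At most $K/2$ of all rounds are high or middle. Then the cap is affordable in all of them, so $R_1\ge0.32(N/4-Y)$.

Hence $\mathbb ER_1=\Omega(\sqrt K)$. ∎

By (1), the zero budgets here and in Section V can be replaced by unit budgets at a cost of $\mathcal O(1)$ in regret.

## IV. Online Strategies for Two Influencers

From now on $\mathbb P$ is unknown. For a set $J$ of rounds, let $\xi(J)$ be the supremum of the absolute difference between the average over $J$ and the expectation, taken over the functions
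$$\omega\mapsto s_j(\theta;\omega),\qquad \omega\mapsto\sum_i\ell_j(\lambda_j;b_i(\theta)),\qquad j\in[m],\ \ \theta,\lambda\in(0,n]^m.$$
Here $b_i(\theta)$ is the equilibrium for individual $i$ of $\omega$.

**Lemma 4.** *For every fixed nonempty $J$, $\mathbb E\,\xi(J)^4\le C|J|^{-2}$.*

**Proof:** The functions are bounded by $C$. By (3) and the Tarski–Seidenberg theorem, they are jointly semialgebraic in the prices, the caps and $\omega$, through formulas that depend only on $m$ and $n$. The fibers of a semialgebraic set form a Vapnik–Chervonenkis (VC) class [13], so their subgraphs have VC dimension at most $C$. For a class of functions bounded by one whose subgraphs have VC dimension $d$, the largest deviation of an average of $N$ i.i.d. samples from its mean has fourth moment $\mathcal O_d(N^{-2})$ [14, Theorems 2.6.7 and 2.14.1]. ∎

We divide the rounds into blocks $J_t=\{k:2^t<k\le\min(2^{t+1},K)\}$, and let $\hat S^t(\theta)$ be the average of $s(\theta;\omega_k)$ over $k\le2^t$. With two influencers, it suffices to solve the empirical game with slightly inflated budgets.

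> **Algorithm 1** (two influencers)
>
> 1. Invest nothing in round 1, and set $\gamma=1/K$.
> 2. For each $t\ge0$ with $2^t<K$, set $e_t=K^{1/4}2^{-3t/4}$ and $\theta^t=\operatorname{Price}(\hat S^t,\alpha+e_t\mathbf 1,\gamma)$. Plan $b(\theta^t)$ throughout $J_t$.

The analysis rests on a one-sided stability property. We write $\langle f\rangle$ for the expected sum of $f$ over the individuals of a round, and set $\Phi_j(\theta)=S_j(\theta)+\gamma/\theta_j$.

**Lemma 5.** *Let $m=2$ and $\theta,\lambda\in(0,n]^2$. If $0\le\Phi_j(\theta)-\Phi_j(\lambda)\le e$ for $j=1,2$, then for both $j$,*
$$\langle\ell_j(\lambda_j;b(\theta))\rangle\le Ce,\qquad \gamma\lambda_j/\theta_j\le2\gamma+2ne.$$

**Proof:** For each $j$,
$$(\lambda_j-\theta_j)\langle\Delta_j\rangle+\gamma\Big(\frac{\lambda_j}{\theta_j}+\frac{\theta_j}{\lambda_j}-2\Big)=(\lambda_j-\theta_j)(\Phi_j(\theta)-\Phi_j(\lambda))\le ne.\tag{5}$$
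Summing over $j$ and using $D\ge0$ proves the second claim.

Since $b'_j$ is optimal against $b'_{-j}$ at price $\lambda_j$, it is within $2n|\Delta_{-j}|$ of optimal against $b_{-j}$ at that price. Also, $u_j(b_j',b_{-j})-u_j(b)\le-\theta_j\Delta_j$. Thus $\ell_j(\lambda_j;b)\le(\lambda_j-\theta_j)\Delta_j+2n|\Delta_{-j}|$, and (5) gives
$$\langle\ell_j(\lambda_j;b)\rangle\le ne+2n\langle|\Delta_{-j}|\rangle.\tag{6}$$
Below we use $g_1=wy_2/G^2$ and $g_2=wy_1/G^2$, together with the following consequences of (3):
$$\Delta_j>0\ \Rightarrow\ g_j\ge\theta_j,\ g_j'\le\lambda_j;\qquad \Delta_j<0\ \Rightarrow\ g_j\le\theta_j,\ g'_j\ge\lambda_j .$$

*Case 1: the price vectors are ordered.* Suppose $\theta\le\lambda$. If $\Delta_2<0$, then $g_2\le g'_2$ and $g_2'>0$, so
$$y_1\le y_1'(G/G')^2,\qquad y_1'>0.\tag{7}$$
The same holds with the indices exchanged. If $G<G'$, one $\Delta_j$ is negative, and (7) makes the other negative too. Adding the two versions of (7) then gives $G\ge G'$, a contradiction. Hence $G\ge G'$.

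If $\Delta_2<0$, then (7) gives $|\Delta_2|\le\Delta_1\le(G^2-G'^2)/G'\le4(G-G')$. The case $\Delta_1<0$ is symmetric, so $|\Delta_j|\le4(G-G')$ always holds. Since $\gamma/\theta_j\ge\gamma/\lambda_j$, we have $\langle G-G'\rangle\le2e$, and (6) gives the claim.

If instead $\theta\ge\lambda$ and $\theta\ne\lambda$, the same argument gives $G\le G'$. Then $\sum_j\Phi_j(\theta)<\sum_j\Phi_j(\lambda)$, contrary to the hypothesis.

*Case 2: after relabeling, $\theta_1>\lambda_1$ and $\theta_2<\lambda_2$.* We claim that if $\lambda_2-\theta_2\ge\theta_1-\lambda_1$, then $\Delta_2\ge0$ for every individual. Suppose that $\Delta_2<0$, so that $g_2'-g_2\ge\lambda_2-\theta_2>0$. Each sign of $\Delta_1$ leads to a contradiction.

- If $\Delta_1<0$, then $g'_1-g_1\ge\lambda_1-\theta_1$. Since $g_1+g_2=w/G$, we get $G'\le G$, although both $\Delta_j$ are negative.
- If $\Delta_1=0$, then $G'>G$ gives $g_2'\le g_2$.
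- If $\Delta_1>0$, then $g_1>g_1'$. Hence $g_2'g_1>g_2g_1'$, that is, $y_1'y_2>y_1y_2'$, although $y_1'<y_1$ and $y_2<y_2'$.

This proves the claim. If $\lambda_2-\theta_2<\theta_1-\lambda_1$, the claim with the influencers and the price vectors exchanged gives $\Delta_1\le0$ everywhere. Then $\Phi_1(\theta)<\Phi_1(\lambda)$, which is excluded. Therefore $\Delta_2\ge0$ everywhere and $\langle\Delta_2\rangle\le e$. By (6), this settles $j=1$.

For $j=2$, the maximizer $a$ in $\ell_2(\lambda_2;b)$ satisfies $a\le b_2$, because $\lambda_2>\theta_2$. Since $|\partial g_2/\partial b_1|\le w$,
$$\ell_2(\lambda_2;b)=\int_a^{b_2}(\lambda_2-g_2(b_1,v))\,dv\le\ell_2(\lambda_2;(b_1',b_2))+wy_2|\Delta_1|\le n\Delta_2+wy_2|\Delta_1|.$$
Where $\Delta_1>0$, we have $g_1>g_1'$ and $G-G'\ge\Delta_1$. Thus $\Delta_2\ge y_2(1-G'^2/G^2)\ge y_2\Delta_1/3$, and
$$\theta_1\Delta_1\le wy_2\Delta_1\le3n\Delta_2 .$$
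Where $\Delta_1<0$, we have $wy_2=g_1G^2\le9\theta_1$. Finally, $\Phi_1(\theta)\ge\Phi_1(\lambda)$ and $\theta_1>\lambda_1$ imply $\langle\Delta_1\rangle\ge0$. Hence $\theta_1\langle\Delta_1^-\rangle\le\theta_1\langle\Delta_1^+\rangle\le3ne$. Together these bounds give $\langle\ell_2\rangle\le31ne$. ∎

**Theorem 2.** *For $m=2$, Algorithm 1 satisfies $\mathbb E\,\epsilon\le CK^{-1/2}$ for all networks, budgets, caps at most one, and finitely supported distributions.*

**Proof:** Let $\xi_t=\xi(\{1,\dots,2^t\})$ and $Z=\sum_t(\xi_t-e_t)^+$. Since $(\xi_t-e_t)^+\le\xi_t^4/e_t^3$, Lemma 4 gives
$$\mathbb EZ\le CK^{-3/4}\sum_t2^{t/4}\le CK^{-1/2}.$$
As $e_t\ge\gamma$, equality holds in Lemma 3, and so $|\Phi_j(\theta^t)-\alpha_j-e_t|\le\xi_t$.

For the analysis, set $a_j=\min_t\Phi_j(\theta^t)$ and $\lambda=\operatorname{Price}(S,a,\gamma)$. Since $a_j\ge\gamma/n$, we have $\Phi_j(\lambda)=a_j\ge\alpha_j-Z$. Lemma 5 therefore applies to each pair $(\theta^t,\lambda)$ with $e=e_t+\xi_t+Z$.

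The average planned spending of influencer $j$ on $J_t$ is within $\xi_t+\xi(J_t)$ of $\alpha_j+e_t-\gamma/\theta_j^t$. Using both conclusions of Lemma 5 in (2), we obtain
$$K\epsilon\le C+C\sum_t|J_t|\big(e_t+\xi_t+\xi(J_t)+Z\big).$$
The right side has expectation at most $C\sqrt K$. ∎

## V. A Lower Bound for Three or More Influencers

Let $\kappa>0$ be a small absolute constant, and let $K$ be large in terms of $\kappa$. We set
$$q=K^{-1/5},\qquad \eta=\kappa q,\qquad \Gamma=\eta^2K=\kappa^2K^{3/5}.$$
In this section, the constants in $\mathcal O(\cdot)$ depend on neither $\kappa$ nor $K$.

There are two individuals, and the second follows the first:
$$L=\begin{bmatrix}0&0\\-1&1\end{bmatrix},\qquad T_k=\log(17/9),\qquad \rho_k=\tfrac1{68}(100,36).$$
Three influencers have the caps and budgets
$$\bar b=\big(1,\ \eta,\ \tfrac12\big),\qquad B=K\big(\tfrac32-\tfrac{3q}{10},\ \tfrac{6\eta}5,\ \tfrac14\big),$$
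and any further influencers have no money. For $\beta\in\{1/2,3/5\}$, the two opinions are independent under $\mathbb P_\beta$ and are distributed as follows.

| Individual | State | Opinion | Probability |
|---|---|---|---|
| 1 | $\mathsf H$ | $(0,1,0)$ | $1/2-2\beta\eta q$ |
| 1 | $\mathsf F$ | $(0,0,1)$ | $1/2+2\beta\eta q$ |
| 2 | $\mathsf A$ | $(1-2\eta,2\eta,0)$ | $1-q$ |
| 2 | $\mathsf R$ | $(1,0,0)$ | $q$ |

The construction works as follows. Influencer 1 is an incumbent who defends individual 2. After paying its cap in state $\mathsf H$, influencer 3 has a surplus of about $\beta\eta qK$, which it spends in the rare state $\mathsf R$. Because the surplus is concentrated there, it raises the incumbent's marginal value of money to about $25(1+\beta)\eta$. Influencer 2 must produce the same marginal value in the common state $\mathsf A$, or the incumbent will regret its allocation. This is required even in the early rounds, before $\beta$ can be identified.

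To make this precise, let $z(k)=x_{22}(k)+b_{22}(k)+b_{23}(k)$ be the mass opposing influencer 1 at individual 2. Let $I$ be the set of rounds $k\le qK$ in state $\mathsf A$, and let $\bar z_I$ be the average of $z(k)$ over $I$. Write $N_{\mathsf H}$ and $N_{\mathsf R}$ for the total numbers of rounds in states $\mathsf H$ and $\mathsf R$, and define
$$\mathcal E_\beta=\big\{|N_{\mathsf H}-\mathbb E_\beta N_{\mathsf H}|\le\Gamma,\ \ |N_{\mathsf R}-qK|\le\Gamma,\ \ |I|\ge qK/2\big\}.$$
Since $\sqrt K=o(\Gamma)$, Chebyshev's inequality gives $\mathbb P_\beta(\mathcal E_\beta)\to1$. On this event we also have $qK/2\le N_{\mathsf R}\le2qK$.

**Lemma 6.** *On $\mathcal E_\beta$, every feasible $\mathbf b$ with $\max_jR_j(\mathbf b)\le\Gamma$ satisfies*
$$\bar z_I/\eta=\tfrac{25}{16}(1+\beta)+\mathcal O(\sqrt\kappa).\tag{8}$$

**Proof:** We multiply all utilities by 68, so that the weights are 100 and 36. Let $\theta_1=25(1+\beta)\eta$ and $a=\frac{25}{16}(1+\beta)-2\in\{\frac{11}{32},\frac12\}$. Define a reference profile $\mathbf b^*$ by the following table. The marginal utilities come from $g_j=wz_j/G^2$. Numerical entries for them are accurate to $\mathcal O(\eta)$, and the entries $\theta_1$ are accurate to $\mathcal O(\eta^2)$.

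| State | $b^*$ | $g_1^*$ | $g_2^*$ | $g_3^*$ |
|---|---|---|---|---|
| $\mathsf H$ | $(1,\ a'\eta,\ 1/2)$ | 24 | 24 | 32 |
| $\mathsf F$ | $(1,\ \eta,\ 0)$ | 25 | 50 | 25 |
| $\mathsf A$ | $(1/2,\ a\eta,\ 0)$ | $\theta_1$ | 24 | 24 |
| $\mathsf R$ | $(1/5,\ \eta,\ \beta\eta)$ | $\theta_1$ | 30 | 30 |

We choose $a'$ so that $\|\mathbf b_2^*\|=B_2$. On $\mathcal E_\beta$, this gives $a'=\frac75-2a+o(1)\in(0,1)$. Moreover,
$$\|\mathbf b_1^*\|=\tfrac32K-\tfrac3{10}N_{\mathsf R}=B_1+\mathcal O(\Gamma),\qquad \|\mathbf b_3^*\|=\tfrac12N_{\mathsf H}+\beta\eta N_{\mathsf R}=B_3+\mathcal O(\Gamma).$$
Set $\theta_2=24$, and let $\theta_3=30+\mathcal O(\eta)$ be the exact value of $g_3^*$ in state $\mathsf R$.

*Step 1: comparison with the reference profile.* Let $M_j=U_j(\mathbf b_j^*,\mathbf b_{-j})-U_j(\mathbf b)$. Removing $\mathcal O(\Gamma)$ money makes $\mathbf b_j^*$ feasible and changes its utility by $\mathcal O(\Gamma)$. Hence $M_j\le\mathcal O(\Gamma)$.

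By convexity, $U_j(\mathbf b_j^*,\cdot)$ lies above its tangent at $\mathbf b^*_{-j}$. For $j=1$ we keep a remainder term. The utility from individual 2 is $36y_1^*/(y_1^*+z)$ with $y_1^*\in[1,3/2]$ and $z\in[0,1]$, and its second derivative in $z$ is at least 2. We sum the tangent inequalities over $j$. Since the game is constant-sum, $\sum_{j\ne l}\partial u_j/\partial b_l=-g_l$, and we obtain
$$\sum_jM_j\ge\sum_k(z(k)-z^*(k))^2+\sum_j\theta_j(\|\mathbf b_j^*\|-\|\mathbf b_j\|)+\sum_j\sum_{k,i}(g_j^*-\theta_j)(b_j^*-b_j).$$
The table bounds each term of the last sum from below.

- For $j=1$, it is nonnegative in states $\mathsf H,\mathsf F$ and at least $-\mathcal O(\eta^2)$ in states $\mathsf A,\mathsf R$.
- For $j=2$, it is nonnegative in $\mathsf F$ and at least $\eta-b_2$ in $\mathsf R$. It is at least $-\mathcal O(\eta^2)$ in $\mathsf H,\mathsf A$, because $\bar b_2=\eta$.
- For $j=3$, it is at least $|b_3-b_3^*|$ in $\mathsf H,\mathsf F,\mathsf A$ and is zero in $\mathsf R$.

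Since $\eta^2K=\Gamma$, we conclude that
$$\sum_jM_j+\mathcal O(\Gamma)\ge\sum_k(z(k)-z^*(k))^2+(B_3-\|\mathbf b_3\|)+\sum_{\mathsf R}(\eta-b_2)+\sum_{\mathsf H,\mathsf F,\mathsf A}|b_3-b_3^*|,\tag{9}$$
where the last two sums run over all occurrences of the indicated states.

The four terms on the right are nonnegative. Therefore each is $\mathcal O(\Gamma)$, and $M_1\ge-\mathcal O(\Gamma)$. The second and fourth terms show that influencer 3 spends $\beta\eta N_{\mathsf R}+\mathcal O(\Gamma)$ in state $\mathsf R$. The third shows that influencer 2 spends $\eta N_{\mathsf R}+\mathcal O(\Gamma)$ there. Let $\bar z_{\mathsf R}$ be the average of $z(k)$ in state $\mathsf R$. As $\Gamma/(qK)=\kappa\eta$ and $z^*(k)\le3\eta$, we get
$$\bar z_{\mathsf R}=(1+\beta)\eta+\mathcal O(\kappa\eta),\qquad \bar z_I=\mathcal O(\eta),\qquad \sum_kz(k)^2=\mathcal O(\Gamma).\tag{10}$$

*Step 2: moving money between rare rounds and early rounds.* Let $t=\pm\sqrt\kappa$. We modify $\mathbf b_1^*$ at individual 2 by adding $t$ in every round in state $\mathsf R$ and subtracting $tN_{\mathsf R}/|I|$ in every round of $I$. Total spending is unchanged. Since $N_{\mathsf R}/|I|\le4$, the investments stay in $[0,1]$ when $\kappa\le1/100$.

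Against $\mathbf b_{-1}$, the modified strategy earns at most $U_1(\mathbf b)+\mathcal O(\Gamma)$. Since $M_1\ge-\mathcal O(\Gamma)$, its gain over $\mathbf b_1^*$ is at most $\mathcal O(\Gamma)$.

On the other hand, at individual 2 we have
$$u_1=36-\frac{36z}{G}=36-\frac{36z}{1+b_1}+\mathcal O(z^2).$$
The derivative of $-36/(1+b_1)$ is 25 at $b_1=1/5$ and 16 at $b_1=1/2$. By (10), the gain equals
$$tN_{\mathsf R}(25\bar z_{\mathsf R}-16\bar z_I)+\mathcal O(t^2\eta qK)+\mathcal O(\Gamma),$$
and $t^2\eta qK=\Gamma$. Using both signs of $t$ gives
$$|25\bar z_{\mathsf R}-16\bar z_I|=\mathcal O\Big(\frac{\Gamma}{\sqrt\kappa\,qK}\Big)=\mathcal O(\sqrt\kappa\,\eta).$$
Together with (10), this proves (8). ∎

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. For $m\ge3$ and all sufficiently large $K$, every online strategy for the game above, whose smallest cap is $\kappa K^{-1/5}$, satisfies*
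$$\max_{\beta\in\{1/2,\,3/5\}}\mathbb P_\beta\big(\epsilon>\kappa^2K^{-2/5}\big)\ge\tfrac13 .$$
*The strategy may know both distributions, but not which one is in force.*

**Proof:** For small $\kappa$, the two intervals given by (8) are disjoint. Let $W$ be the event that $I$ is nonempty and $\bar z_I/\eta$ lies in the interval for $\beta=1/2$. This event depends only on the first $\lfloor qK\rfloor$ rounds and on the strategy's own randomness.

The two distributions differ only in one Bernoulli parameter near $1/2$, and they differ there by $\eta q/5$. By Pinsker's inequality,
$$|\mathbb P_{1/2}(W)-\mathbb P_{3/5}(W)|=\mathcal O(\eta q\sqrt{qK})=\mathcal O(\kappa).$$
Lemma 6 now gives
$$\sum_\beta\mathbb P_\beta(K\epsilon\le\Gamma)\le\mathbb P_{1/2}(W)+\mathbb P_{3/5}(W^c)+o(1)\le1+\mathcal O(\kappa)+o(1).$$
For small $\kappa$ and large $K$, the right side is at most $4/3$. One of the two probabilities on the left is then at most $2/3$. ∎

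**Remark 2.** In this game, $\bar b_j/\alpha_j\le2$ for all three influencers. With a quadratic regularizer and step sizes of order $\alpha_j^{-2}K^{-1/2}$, the single-influencer bound of [1, Theorem 1] evaluates to $\mathcal O(\sqrt K)$ for each of them. The proof of [1, Theorem 4] applies that bound to each player. Theorem 3 shows that this step is not valid in general: the investments of rivals who are themselves learning are not an i.i.d. input. The theorem does not exclude an $\mathcal O(K^{-1/2})$ bound whose constant grows as the smallest cap shrinks.

## VI. Optimal Online Strategies for Three or More Influencers

Learning prices from $\tau$ rounds and then keeping them costs $\mathcal O(\tau+K/\sqrt\tau)$, which gives only $K^{2/3}$. To reach $K^{3/5}$, we learn for about $K^{4/5}$ rounds and make those rounds cheap.

The obstacle is visible in (4). When one influencer holds almost all of an individual, $D$ gives little control over $G$. That influencer may then invest too little and leave its rivals a profitable opening. We let every influencer add a margin, inversely proportional to its price, to all of its investments.

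**Lemma 7.** *Let $\theta,\lambda\in(0,n]^m$, $\sigma\in(0,1]$ and $h\in\mathbb R^m_+$. Suppose that $\theta_jh_j\le\sigma$ for all $j$, with equality unless $\theta_j=n$. Let $\tilde b_j=\min\{\bar b_j,\ b_j(\theta)+h_j\}$. Then, for every individual and every $j$,*
$$\ell_j(\lambda_j;\tilde b)\le C(\sigma+D/\sigma)+\lambda_jh_j.$$

**Proof:** Set $\delta=\sigma+D/\sigma$, so that $\sigma$, $D$ and $\sqrt D$ are all at most $\delta$. Tildes denote quantities at $\tilde b$. Label the influencers so that $p_1$ is the largest share at $b$, and write $z=z_1$.

Since $1-p\cdot p'\ge1-p_1=z/G$, identity (4) gives
$$w\|p-p'\|_2^2\le D,\qquad wz(G-G')^2\le CD.$$
For $l\ne1$, we have $\Delta_l=p_l(G-G')+(p_l-p_l')G'$ and $p_l^2\le z$. Also, $\Delta_1=G-G'-\sum_{l\ne1}\Delta_l$. Hence
$$w\Delta_l^2\le CD\quad(l\ne1),\qquad wz\Delta_1^2\le CD.\tag{11}$$
If $\tilde b_j>b_j$, then $b_j$ is below the cap and $g_j\le\theta_j$. Thus $g_j(\tilde b_j-b_j)\le\sigma$ for every $j$. Here $g_1\ge wz/(m+1)^2$, and $g_l\ge w/(2m+2)$ for $l\ne1$ because $p_l\le1/2$. With (11), this yields
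$$w|\tilde b_l-b_l'|\le C\delta\quad(l\ne1),\qquad wz|\tilde b_1-b_1'|\le C\delta.\tag{12}$$
In particular, $wz$, $wz'$ and $w\tilde z$ differ by at most $C\delta$, and
$$w(z'+\tilde z)|\tilde G-G'|\le C\delta.\tag{13}$$

Next, we show that influencer 1 does not invest much too little. Suppose that $b_1'>\tilde b_1$. Then $\tilde b_1$ is below the cap, so $-\Delta_1>h_1$. By (4), $(\theta_1-g_1)|\Delta_1|\le D$, and by (11), $g_1\Delta_1^2\le CD$. Since $|\Delta_1|\le1$, it follows that $\theta_1\Delta_1^2\le CD$. If $\theta_1h_1=\sigma$, this gives $|\Delta_1|\le CD/\sigma$. If $\theta_1=n$, it gives $|\Delta_1|\le C\sqrt D$. So $b_1'-\tilde b_1\le C\delta$ in all cases, and (12) gives
$$w(G'-\tilde G)\le C\delta.\tag{14}$$

We now compare marginal utilities. From $g_1=wz/G^2$, (12) and (13), we get $|\tilde g_1-g_1'|\le C\delta$. For $l\ne1$, we use $g_l=w/G-wy_l/G^2$ and $y_l'\le z'$ to get
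$$\big|\tilde g_l-g_l'-w(1/\tilde G-1/G')\big|\le C\delta.$$
Then (14) gives $\tilde g_l-g_l'\le C\delta$. Since $\tilde b_l\le\tilde z$, (13) gives $\tilde b_l|\tilde g_l-g'_l|\le C\delta$. Therefore $(\tilde g_j-g_j')(a-\tilde b_j)\le C\delta$ for every $j$ and every $a\in[0,\bar b_j]$.

By concavity, $\ell_j(\lambda_j;\tilde b)\le\max_a(\tilde g_j-\lambda_j)(a-\tilde b_j)$. The expression being maximized equals
$$(\tilde g_j-g_j')(a-\tilde b_j)+(g_j'-\lambda_j)(a-b_j')+(\lambda_j-g'_j)\Delta_j+(\lambda_j-g_j')(\tilde b_j-b_j).$$
The first term is at most $C\delta$. The others are at most $0$, $D$ and $\lambda_jh_j$, by (3), (4) and $g'_j\ge0$, respectively. ∎

The margins are a debt, which the algorithm repays evenly once learning ends. We assume $K\ge4n$, since the error is always at most $n$.

> **Algorithm 2** (any number of influencers)
>
> 1. Let $\tau=2^N$ be the largest power of two with $\tau^{5/4}\le K/(4n)$. Set $\gamma_t=2^{-t/2}$, and invest nothing in round 1.
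> 2. For $t=0,\dots,N-1$, compute $\theta^t=\operatorname{Price}(\hat S^t,\alpha,\gamma_t)$ and its reserve $r^t$. Set $h^t=r^t/\sqrt{\gamma_t}$. Throughout $J_t$, plan $\min\{\bar b_j,\ b_j(\theta^t)+h_j^t\}$ for every individual.
> 3. Set $d_j=\frac{n}{K-\tau}\sum_{t<N}2^th_j^t$. Compute $\lambda=\operatorname{Price}(\hat S^N,\alpha-d,\gamma_N)$ and its reserve $r^N$. Plan $b(\lambda)$ in all rounds after $\tau$.

We have $K-\tau\ge K/2$ and
$$\sum_{t<N}2^{5t/4}\le\tau^{5/4}\le K/(4n).\tag{15}$$
Since $r_j^t\le\alpha_j$, it follows that $d_j\le\alpha_j/2$, so the last step is well defined.

**Theorem 4.** *For every $m\ge2$, Algorithm 2 satisfies $\mathbb E\,\epsilon\le CK^{-2/5}$ for all networks, budgets, caps at most one, and finitely supported distributions.*

**Proof:** For $t<N$, let $\zeta_t=\xi(\{1,\dots,2^t\})+\xi(J_t)$. Let $\zeta_N=\xi(\{1,\dots,\tau\})+\xi(\{\tau+1,\dots,K\})$. Lemma 4 gives $\mathbb E\zeta_t\le C\gamma_t$ for all $t\le N$. We apply (2) with the final prices $\lambda$.

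We first bound $V=\sum_j\lambda_jd_j$, the value of one round's repayment. Let $D_t$ be the average over $J_t$ of the sum of $D$ over individuals, for the price pair $(\theta^t,\lambda)$. On $J_t$, the average of $s_j(\theta^t;\cdot)$ is within $\zeta_t$ of $\alpha_j-r_j^t$. The average of $s_j(\lambda;\cdot)$ is within $\zeta_t+\zeta_N$ of $\alpha_j-d_j-r_j^N$. Thus
$$D_t\le\sum_j(\lambda_j-\theta_j^t)(d_j+r_j^N-r_j^t)+C(\zeta_t+\zeta_N).$$
Since $\theta_j^tr_j^t\le\gamma_t$ and $\lambda_jr_j^N\le\gamma_N\le\gamma_t$, we obtain
$$D_t+\sum_j\lambda_jr_j^t\le V+Z_t,\qquad Z_t:=C(\gamma_t+\zeta_t+\zeta_N).\tag{16}$$
Both terms on the left are nonnegative.

Let $X=\sum_{t<N}2^{5t/4}(V+Z_t)$. The definition of $d$ and (16) give $KV\le2nX$. By (15),
$$X\le\frac{KV}{4n}+\sum_{t<N}2^{5t/4}Z_t\le\frac X2+\sum_{t<N}2^{5t/4}Z_t .$$
Consequently,
$$\mathbb EX\le C\sum_{t<N}2^{3t/4}\le C\tau^{3/4}.\tag{17}$$

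We now bound the three terms of (2). The losses vanish after round $\tau$. On $J_t$, Lemma 3 shows that Lemma 7 applies with $\sigma=\sqrt{\gamma_t}$. By (16), the total loss is at most
$$C+C\sum_{t<N}2^t\Big(\sqrt{\gamma_t}+\frac{D_t+\sum_j\lambda_jr_j^t}{\sqrt{\gamma_t}}\Big)\le C(\tau^{3/4}+X).$$

Let $Y=\sum_{t<N}2^t\zeta_t+K\zeta_N$. The margins cost influencer $j$ at most $(K-\tau)d_j$, and step 3 deducts this amount. Hence $\|\mathbf b_j\|-B_j\le Y$. In the other direction,
$$B_j-\|\mathbf b_j\|\le\alpha_j+\sum_{t<N}2^tr_j^t+K(d_j+r_j^N)+Y.$$
Multiplying by $\lambda_j$ and using (16) and $KV\le2nX$ gives
$$\lambda_j(B_j-\|\mathbf b_j\|)^+\le C(1+X+K\gamma_N+Y).$$

Finally, $\mathbb EY\le C(\sqrt\tau+K/\sqrt\tau)$ and $\tau=\Theta(K^{4/5})$. By (2) and (17),
$$K\,\mathbb E\epsilon\le C(\tau^{3/4}+K/\sqrt\tau)\le CK^{3/5}.\qquad\blacksquare$$

**Corollary 1.** *Fix $m\ge2$ and $n\ge2$. In the worst case over networks with at most $n$ individuals, budgets, caps at most one, and finitely supported distributions,*
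$$\epsilon_{\rm known}(K)=\Theta(K^{-1/2}),\qquad \epsilon_{\rm unknown}(K)=\begin{cases}\Theta(K^{-1/2}),&m=2,\\ \Theta(K^{-2/5}),&m\ge3.\end{cases}$$

**Proof:** Combine Theorems 1–4 with $\epsilon_{\rm unknown}\ge\epsilon_{\rm known}$. ∎

## VII. Conclusion and Future Directions

We have determined the minimax Nash error of the online influence maximization game with caps of at most one. The rate $K^{-1/2}$ stated in [1] is the best possible worst-case rate when there are two influencers or the distribution is known. With three or more influencers and an unknown distribution, no algorithm attains it uniformly, and the optimal rate is $K^{-2/5}$.

Our hard instance contains an influencer that is much smaller than its rivals. We do not know whether three influencers can attain $K^{-1/2}$ when all caps are bounded away from zero. We have also treated the prices of Lemma 3 as exactly computable. It would be useful to know whether a first-order update, combined with the margins of Section VI, attains the same rate.
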